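# THE AMBIGUITY SET SHOULD BE SOFT: WORST-CASE REGRET CHARACTERIZES OFFLINE LEARNING IN CONVEX MODEL CLASSES UP TO LOGARITHMIC FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An actor that distrusts its critic can minimize worst-case regret over a set of plausible models. We ask whether the value of this deterministic game measures what can be learned from data. Our setting has i.i.d. logged data, a finite observation set, $N$ actions with values in $[0,1]$, and an arbitrary compact convex model class. Kullback–Leibler (KL) balls leave a factor $\log N$ in the sample size undetermined. We therefore replace the supremum in the variational formula for KL by a soft maximum. We prove that worst-case regret over the resulting soft balls and the minimax expected regret of learning bound each other. For any tolerance $\alpha\le 1/2$, the loss is a factor $O(L)$ in both regret and sample size, plus an additive $O(L\alpha)$, where $L=\lceil\log_2(\alpha^{-2}\log N)\rceil$. The main step is a converse to Fano's method: in this setting, the mutual-information lower bound is always tight in the same sense. The learner is shown to exist, but is not shown to be computationally efficient.

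## 1 INTRODUCTION

A learning system usually acts on an evaluator fitted from limited data. One way to account for the evaluator's errors is to surround it with an *ambiguity set* of plausible alternatives, and to choose a decision that performs acceptably under all of them. Anonymous (2026) argues that, for an actor facing an imperfect critic, performance should be measured by regret rather than value. That paper develops distributionally robust regret optimization (DRRO) into an actor update by replacing the hindsight maximum over actions with a soft maximum.

This leaves a statistical question open. Worst-case regret depends on an ambiguity set chosen by the designer, whereas the difficulty of learning does not. Is there a family of ambiguity sets whose worst-case regret is the regret that limited data actually force on the best learner?

A single radius cannot give the answer. With $n$ samples and $N$ actions, local arguments use divergence balls of radius about $1/n$ for lower bounds and about $(\log N)/n$ for upper bounds. The same gap appears in the general theory of convex model classes (Foster et al., 2022), where it has been reduced to a polynomial gap in sample complexity (Chen et al., 2024). When actions are policies, $\log N$ grows with the number of states or parameters, so the missing factor is the dimension of the problem.

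We move the soft maximum from the comparator to the ambiguity set. The KL divergence is a supremum over test functions. Softening this supremum at temperature $1/n$ gives convex sets that can be wide in some directions and narrow in others. Their worst-case regret determines the statistical difficulty, with a dependence on $N$ of only $\log\log N$.

For compact convex classes with finite action and observation sets, bounded values, and i.i.d. data, the results are:

- **A characterization by worst-case regret.** The DRRO value of soft balls and the minimax expected regret agree up to logarithmic factors in regret and sample size and an additive tolerance (Theorem 1). No symmetry, coverage, identifiability, or noise model is assumed.
- **A converse to Fano's method.** In the same sense, $n$ samples are as useful as an optimally designed message carrying $n$ times the information of one sample, when both face their hardest prior (Theorem 2).
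- **A comparison principle.** Pairwise KL divergences suffice to compare two logging schemes for every decision problem on the class, up to these factors (Corollary 1).
- **Limits.** Theorem 2 fails without convexity, and the regret factor in the lower bound of Theorem 1 is nearly optimal (Propositions 2 and 3).

## 2 Decision model and statistical benchmark

Let $\mathcal Z$ and $\mathcal A$ be finite sets of observations and actions, with $N=|\mathcal A|\ge2$. An action may be an entire policy. A *model* is a pair
$$M=(P_M,Q_M)\in\mathcal P(\mathcal Z)\times[0,1]^{\mathcal A},$$
giving the law of one logged observation and the true action values. The learner knows a nonempty compact convex class $\mathcal M$ containing the true model. For $\pi\in\mathcal P(\mathcal A)$, write
$$V(M)=\max_aQ_M(a),\qquad \operatorname{Reg}_M(\pi)=V(M)-\mathbb E_\pi Q_M .$$

Given i.i.d. data $D_n=(Z_1,\dots,Z_n)$, the statistical benchmark is
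$$R_n=\min_{\widehat\pi:\mathcal Z^n\to\mathcal P(\mathcal A)}\ \max_{M\in\mathcal M}\ \mathbb E_{D_n\sim P_M^{\otimes n}}\operatorname{Reg}_M(\widehat\pi(D_n)).\tag{1}$$
Its deterministic counterpart is the DRRO value of a compact set $\mathcal Q\subseteq\mathcal M$,
$$\mathcal R(\mathcal Q)=\min_{\pi}\max_{M\in\mathcal Q}\operatorname{Reg}_M(\pi).\tag{2}$$

Logarithms are natural unless marked. Throughout, we fix $\alpha\in(0,1/2]$ and set
$$L=\big\lceil\log_2(\alpha^{-2}\log N)\big\rceil .\tag{3}$$
None of our general bounds depends on $|\mathcal Z|$ or on the dimension of $\mathcal M$.

### 2.1 Which problems are convex?

Consider one actor step with a fixed continuation policy and a fixed replay distribution. An observation consists of a state, a logged action, and a finitely valued Monte Carlo return in $[0,1]$. The decisions are candidate actors. If the only assumption is that the conditional mean return lies in a closed convex critic class, then the model class is convex.

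Whole trajectories from a fixed logging policy also fit, provided the environment class is closed under drawing a latent environment at the start of each episode. Trajectory laws and policy values are both affine under this operation. A class of Markov decision processes with unknown transitions is usually not convex. For such a class, our upper bounds apply through its closed convex hull, while our lower bounds concern the hull only.

### 2.2 Why measure an ambiguity set by regret?

Neither worst-case value nor estimation error tracks (1) on general convex classes.

**Example 1** (One-sided uncertainty)**.** Let the data be uninformative and let $Q_M=(\frac12,\frac12+t)$ with $t\in[-\epsilon,\frac12]$, for a small $\epsilon>0$. Playing the second action with probability $x$ has worst-case regret $\max\{\epsilon x,(1-x)/2\}$. Hence $R_n=\mathcal R(\mathcal M)=\epsilon/(1+2\epsilon)$. The actor maximizing worst-case value plays the first action and has worst-case regret $1/2$. Every estimate of $t$ has worst-case error at least $1/4$.

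## 3 From hard balls to soft balls

### 3.1 The hard ball: no radius fits every class

For a nominal model $\bar M$ with observation law $\bar P$, the standard ambiguity set is a KL ball. Its value at the least favorable nominal is
$$\omega(\delta)=\sup_{\bar M\in\mathcal M}\mathcal R\big(\{M\in\mathcal M:\mathrm{KL}(P_M\|\bar P)\le\delta\}\big).$$

**Example 2** (Hard balls miss the dimension)**.** Observe a uniform state $s\in[d]$ and a label $y\in\{0,1\}$ with arbitrary conditional law. Actions are maps $a:[d]\to\{0,1\}$, with $Q_M(a)=P_M(y=a(s))$. Acting greedily for the nominal and using Pinsker's inequality gives $\omega(\delta)\le\sqrt{2\delta}$. For $\delta\le1$, the two models with all label probabilities equal to $(1\pm\sqrt\delta)/2$ give $\omega(\delta)\ge\sqrt\delta/2$.

Thus $\omega$ has the same order for every $d$, although $R_n\asymp\sqrt{d/n}$ for $n\ge d$ by the standard Hoeffding and Assouad bounds. Knowing $N$ does not help, since the actions of the case $d=1$ can be duplicated.

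### 3.2 Softening the divergence

For a test function $f:\mathcal Z\to\mathbb R$, put
$$\ell_f(P)=\mathbb E_Pf-\log\mathbb E_{\bar P}e^f .$$
The Donsker–Varadhan formula states that $\mathrm{KL}(P\|\bar P)=\sup_f\ell_f(P)$. We replace the supremum by a soft maximum with temperature $1/n$ and a finitely supported reference distribution $\nu$ over test functions. The *soft ball* is
$$\mathcal Q_n(\bar M,\nu)=\Big\{M\in\mathcal M:\ \frac1n\log\mathbb E_{f\sim\nu}\,e^{n\ell_f(P_M)}\le\frac{\log(1/\alpha)}n\Big\}.\tag{4}$$
The reference sets the geometry, since the ball is narrow in the directions that $\nu$ tests heavily. We choose the best geometry for each nominal and then take the least favorable nominal:
$$W_n=\sup_{\bar M\in\mathcal M}\ \inf_\nu\ \mathcal R\big(\mathcal Q_n(\bar M,\nu)\big).\tag{5}$$
This definition involves no estimator and no product distribution.

**Proposition 1** (Calibration and ordering)**.** *Every soft ball is compact and convex and contains $\bar M$. The empirical distribution of $n$ draws from $\bar P$ satisfies the inequality in (4) with probability at least $1-\alpha$. Moreover,*
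$$\omega\Big(\frac{\log(1/\alpha)}n\Big)\le W_n\le\omega\Big(\frac{\log(N/\alpha)}n\Big).\tag{6}$$

### 3.3 Soft balls determine the minimax regret

The two ends of (6) differ by the factor that Example 2 leaves undetermined. The soft value identifies where each class lies between them.

**Theorem 1** (Characterization by worst-case regret)**.** *For every class $\mathcal M$ as in Section 2 and every $n\ge1$,*
$$R_{2Ln}\le L\,W_n+(L+1)\alpha,\tag{7}$$
$$W_{20Ln}\le5L\,R_n+2\alpha.\tag{8}$$

For a target regret $\epsilon\le1/2$, choose $\alpha$ with $(L+1)\alpha\le\epsilon/2$. This is possible with $L=O(\log(\epsilon^{-1}\log N))$. If $W_n\le\epsilon/(2L)$, then $2Ln$ samples suffice. If $W_{20Ln}>6L\epsilon$, then $n$ samples do not. When regret decays at a fixed polynomial rate, the sample complexity is therefore determined up to a power of $L$. For $N=2^d$ policies, the dependence of the gap on $d$ falls from linear to polylogarithmic.

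## 4 How much is a sample worth?

### 4.1 A converse to Fano's method

The upper bound (7) rests on a second characterization. Let $M$ be drawn from a finitely supported prior $\Lambda$ on $\mathcal M$, and let $I_1(\Lambda)=I(M;Z_1)$ be the information in one observation. A dataset of size $n$ carries at most $nI_1(\Lambda)$ nats. Fano's method, in its rate–distortion form, lower-bounds regret by replacing the data with the best finite-valued signal $C$ within that budget:
$$F_n=\sup_\Lambda\ \inf_{C:\ I(C;M)\le nI_1(\Lambda)}\big\{\mathbb EV(M)-\mathbb EV(\mathbb E[M\mid C])\big\}.\tag{9}$$
The expression in braces is the Bayes regret of an actor who sees $C$. This relaxation looks generous. The signal can spend its whole budget on what matters for the decision, while real observations may mostly describe nuisance parameters.

**Theorem 2** (Converse to Fano's method)**.** *For every class $\mathcal M$ as in Section 2 and every $n\ge1$,*
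$$F_n\le R_n,\qquad R_{2Ln}\le L\,F_n+\alpha.\tag{10}$$

The proof starts by giving the actor the best action as advice, which costs at most $\log N$ nats. Among the next $2n$ observations, some observation reveals at most a $1/(2n)$ fraction of the remaining advice. At that time we average out everything except the advice and the data. By convexity, the result is again a model in $\mathcal M$, so (9) supplies replacement advice with half the information, at a cost of $F_n$ in value. After $L$ rounds the advice can be discarded. Appendix A.3 gives the details.

### 4.2 Comparing two logging schemes

Suppose each model specifies two observation laws, and the triples $(P_M,P'_M,Q_M)$ form a compact convex set. Let $R_n$ and $R'_n$ be the minimax regrets under the two schemes.

**Corollary 1** (Pairwise divergences suffice)**.** *Let $n,n'\ge1$ satisfy*
$$n'\,\mathrm{KL}(P'_{M_1}\|P'_{M_2})\le n\,\mathrm{KL}(P_{M_1}\|P_{M_2})\quad\text{for all models }M_1,M_2.$$
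*Then $R_{2Ln}\le L\,R'_{n'}+\alpha$.*

The hypothesis does not mention actions or values, and neither scheme needs to be able to simulate the other. In particular, a convex class has the same sample complexity, up to the factors above, under any two schemes whose pairwise divergences agree within a constant.

## 5 What cannot be removed

Convexity is what allows nuisance parameters to be averaged out. Without it, Fano's bound can be arbitrarily loose.

**Proposition 2** (Convexity is needed)**.** *There is a sequence of nonconvex classes with two actions along which, for every fixed $n$, $F_n\le e^{1-n/4}$ and $R_n\to1/2$.*

The regret factor in (8) cannot be made constant, even at the price of raising the sample size to the power $3/2$.

**Proposition 3** (A logarithmic factor is needed)**.** *For every integer $J\ge4$, there is a class as in Section 2 such that, with $\alpha=1/J$ and $n=2J^{12}$,*
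$$J\le L=O(J\log J),\qquad R_n=O(1/J),\qquad W_{n'}\ge1/2\ \text{ for all }n'\le n^{3/2}.$$
*Hence the factor $5L$ in (8) cannot be replaced by $o(L/\log L)$.*

We do not know whether the logarithmic factors in (7), or the sample-size factor in (8), are necessary.

## 6 Conclusion

On convex classes with i.i.d. logged data, worst-case regret over soft balls measures the difficulty of learning up to logarithmic factors. The learner attaining (7) comes from a minimax argument, so the result is not a guarantee for any particular actor update, including that of Anonymous (2026). Efficient learners and adaptive data collection remain open.

# A Proofs of the characterization

## A.1 Conventions and standard facts

Priors are finitely supported unless called Borel, and signals take finitely many values. A prior $\Lambda$ has mean $M_\Lambda\in\mathcal M$, with observation law $P_\Lambda$. Its *gap* is
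$$G(\Lambda)=\mathbb E_\Lambda V(M)-V(M_\Lambda)=\min_\pi\mathbb E_\Lambda\operatorname{Reg}_M(\pi).$$
For a signal $X$, put $v(X)=\mathbb EV(\mathbb E[M\mid X])$. This is the best expected value attainable from $X$, so adding information cannot decrease it. From (3),
$$L\ge2,\qquad 2^{-L}\log N\le\alpha^2,\qquad\log(1/\alpha)\le L/2.\tag{11}$$

We use the chain rule, data processing, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the following facts.

**Minimax** (Fan, 1953). Let $K$ be compact and convex and $T$ be convex. If a real function $g$ is continuous and convex on $K$ and concave on $T$, then $\min_K\sup_Tg=\sup_T\min_Kg$. Applied to (1) and (2), this gives
$$R_n=\sup_\Lambda\{\mathbb EV(M)-v(D_n)\},\qquad\mathcal R(\mathcal Q)=\sup_{\Lambda(\mathcal Q)=1}G(\Lambda).\tag{12}$$

**Gibbs duality.** For every function $g$,
$$\log\mathbb E_\Lambda e^g=\max_{\Lambda'\ll\Lambda}\{\mathbb E_{\Lambda'}g-\mathrm{KL}(\Lambda'\|\Lambda)\}.$$

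**Information in a sample.** If $Y$ is a random model and $D\sim P_Y^{\otimes n}$ given $Y$, then for every law $\bar P$,
$$I(Y;D)\le n\,\mathbb E\,\mathrm{KL}(P_Y\|\bar P).\tag{13}$$
Also, $I_1(\Lambda)=\mathbb E_\Lambda\mathrm{KL}(P_M\|P_\Lambda)$.

## A.2 Calibration and ordering

*Proof of Proposition 1.* The function $P\mapsto\mathbb E_\nu e^{n\ell_f(P)}$ is continuous and convex, so soft balls are compact and convex. At the empirical distribution of $n$ draws from $\bar P$, this function has expectation one. Markov's inequality gives the calibration claim. Since $\ell_f\le\mathrm{KL}(\cdot\|\bar P)$, each soft ball contains the hard ball of radius $\log(1/\alpha)/n$. This proves that it contains $\bar M$ and gives the first inequality in (6).

For the second, fix $\bar M$, put $\delta=\log(N/\alpha)/n$, and take $\rho>\omega(\delta)$. Let $\pi$ be optimal for the hard ball of radius $\delta$. The compact convex set
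$$\mathcal M_a=\{M\in\mathcal M:Q_M(a)-\mathbb E_\pi Q_M\ge\rho\}$$
is disjoint from that ball. If it is nonempty, the minimax theorem gives
$$\sup_f\min_{M\in\mathcal M_a}\ell_f(P_M)=\min_{M\in\mathcal M_a}\mathrm{KL}(P_M\|\bar P)>\delta.$$
So some $f_a$ has $\ell_{f_a}>\delta$ throughout $\mathcal M_a$. If $\mathcal M_a$ is empty, take $f_a=0$. Let $\nu$ give weight $1/N$ to each $f_a$. On every $\mathcal M_a$ we have $\mathbb E_\nu e^{n\ell_f}>e^{n\delta}/N=1/\alpha$. The soft ball therefore avoids all these sets, and $\pi$ has regret below $\rho$ on it. □

## A.3 Halving the advice

*Proof of Theorem 2.* By (13), the signal $C=D_n$ is feasible in (9). Together with (12), this gives $F_n\le R_n$.

For the converse, fix $\rho>F_n$ and a prior. Draw $M$ from the prior and, given $M$, draw $Z_1,Z_2,\dots$ i.i.d. from $P_M$. We construct deterministic times $t_j\le2nj$ and signals $X_j$ such that:

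1. given $(M,X_j,D_{t_j})$, the observations after time $t_j$ are i.i.d. from $P_M$;
2. $k_j:=I(X_j;M\mid D_{t_j})\le2^{-j}\log N$;
3. $v(X_j,D_{t_j})\ge\mathbb EV(M)-j\rho$.

All three hold for $t_0=0$ and $X_0$ an optimal action of $M$. Suppose they hold at index $j$.

**Choosing the time.** By the chain rule, property 1, and data processing,
$$\sum_{t=t_j}^{t_j+2n-1}I(X_j;Z_{t+1}\mid D_t)=I(X_j;Z_{t_j+1},\dots,Z_{t_j+2n}\mid D_{t_j})\le k_j.$$
Choose $t$ in this range with $I(X_j;Z_{t+1}\mid D_t)\le k_j/(2n)$, and set $t_{j+1}=t$.

**Averaging out the nuisance.** Let $Y=\mathbb E[M\mid X_j,D_t]$. By convexity, $Y\in\mathcal M$. Let $\Lambda_d$ be the law of $Y$ given $D_t=d$. Property 1 shows that the law of $Z_{t+1}$ given $(X_j,D_t)$ is $P_Y$. Its law given $D_t=d$ is then $P_{\Lambda_d}$. Therefore
$$\mathbb E\,I_1(\Lambda_{D_t})=\mathbb E\,\mathrm{KL}(P_Y\|P_{\Lambda_{D_t}})=I(X_j;Z_{t+1}\mid D_t)\le\frac{k_j}{2n}.\tag{14}$$

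**Replacing the advice.** For each $d$, definition (9) applied to $\Lambda_d$ supplies a channel from $Y$ to a signal with information at most $nI_1(\Lambda_d)$ and Bayes regret at most $\rho$. Generate $X_{j+1}$ by applying the channel for $d=D_t$ to $Y$, using fresh randomness. Property 1 is preserved. By data processing and (14),
$$k_{j+1}\le I(X_{j+1};Y\mid D_t)\le n\,\mathbb E\,I_1(\Lambda_{D_t})\le k_j/2.$$

Given $(X_j,D_t)$, the new signal is independent of $M$. The tower property thus gives $\mathbb E[M\mid X_{j+1},D_t]=\mathbb E[Y\mid X_{j+1},D_t]$, and hence
$$v(X_{j+1},D_t)\ge\mathbb EV(Y)-\rho=v(X_j,D_t)-\rho\ge v(X_j,D_{t_j})-\rho.$$
This completes the induction.

**Discarding the advice.** Write $X=X_L$ and $D=D_{t_L}$. An actor who sees only $D$ can draw $\widetilde X$ from the law of $X$ given $D$, and play the action that is optimal for $(\widetilde X,D)$. The KL divergence of the law of $(M,D,X)$ from that of $(M,D,\widetilde X)$ is $k_L\le\alpha^2$. Values lie in $[0,1]$, so Pinsker's inequality gives
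$$v(D_{2Ln})\ge v(D)\ge v(X,D)-\alpha\ge\mathbb EV(M)-L\rho-\alpha.$$
The prior was arbitrary. Apply (12) and let $\rho\downarrow F_n$. □

*Proof of Corollary 1.* The hypothesis shows that $P_M$ determines $P'_M$, so a prior on the pairs $(P_M,Q_M)$ is also a prior on the triples. Given such a prior $\Lambda$, let $C$ consist of $n'$ observations from the second scheme. Since the mean triple lies in the class, (13) and the hypothesis give
$$I(C;M)\le n'\,\mathbb E\,\mathrm{KL}(P'_M\|P'_\Lambda)\le nI_1(\Lambda).$$
The Bayes regret of $C$ is at most $R'_{n'}$. Hence $F_n\le R'_{n'}$, and Theorem 2 applies. □

## A.4 From soft balls to signals

Call a prior $\Lambda$ *$n$-contracting* if it satisfies the strong data-processing inequality
$$n\,\mathrm{KL}(P_{\Lambda'}\|P_\Lambda)\le\mathrm{KL}(\Lambda'\|\Lambda)\qquad\text{for all }\Lambda'\ll\Lambda.\tag{15}$$
Such a prior lies mostly inside every soft ball around its mean.

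**Lemma 1.** *If $\Lambda$ is $n$-contracting, then $G(\Lambda)\le W_n+\alpha$.*

*Proof.* Take $\bar M=M_\Lambda$. Since $\ell_f$ is affine and bounded above by $\mathrm{KL}(\cdot\|P_\Lambda)$, Gibbs duality and (15) give
$$\log\mathbb E_\Lambda e^{n\ell_f(P_M)}=\max_{\Lambda'}\{n\ell_f(P_{\Lambda'})-\mathrm{KL}(\Lambda'\|\Lambda)\}\le0.$$
For every $\nu$, Markov's inequality then yields $\Lambda(\mathcal Q_n(\bar M,\nu))\ge1-\alpha$. The optimal policy for this ball has average regret at most $\mathcal R(\mathcal Q_n(\bar M,\nu))+\alpha$ under $\Lambda$. Take the infimum over $\nu$. □

Every prior splits into contracting pieces within the information budget of (9).

**Lemma 2.** *For every prior $\Lambda$, there is a signal $C$ with $I(C;M)\le nI_1(\Lambda)$ whose posteriors are all $n$-contracting.*

*Proof.* On the simplex of laws $\lambda\ll\Lambda$, define $\Phi(\lambda)=H(\lambda)-nH(P_\lambda)$, where $H$ is Shannon entropy. For any finite decomposition $\lambda=\sum_cp_c\lambda_c$,
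$$\sum_cp_c\Phi(\lambda_c)-\Phi(\lambda)=\sum_cp_c\big[n\,\mathrm{KL}(P_{\lambda_c}\|P_\lambda)-\mathrm{KL}(\lambda_c\|\lambda)\big].\tag{16}$$
The convex hull of the graph of $\Phi$ is compact. Hence some finite decomposition $\Lambda=\sum_cp_c\lambda_c$, with all $p_c>0$, maximizes $\sum_cp_c\Phi(\lambda_c)$. Let $C$ be its index.

Comparing with the trivial decomposition, (16) gives $nI(C;Z_1)-I(C;M)\ge0$. Data processing then gives $I(C;M)\le nI_1(\Lambda)$.

Now fix $c$ and $\lambda'\ll\lambda_c$. For small $s>0$, write $\lambda_c=s\lambda'+(1-s)\lambda''$, where $\lambda''\ll\lambda_c$ is a probability law. Then $\lambda''=\lambda_c+O(s)$, so $\mathrm{KL}(\lambda''\|\lambda_c)=O(s^2)$. By maximality, this further split cannot increase the objective. Equation (16) gives
$$s\big[n\,\mathrm{KL}(P_{\lambda'}\|P_{\lambda_c})-\mathrm{KL}(\lambda'\|\lambda_c)\big]\le O(s^2).$$
Divide by $s$ and let $s\downarrow0$. □

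*Proof of (7).* The signal in Lemma 2 is feasible in (9). Its Bayes regret is $\sum_cp_cG(\lambda_c)$, which is at most $W_n+\alpha$ by Lemma 1. Hence $F_n\le W_n+\alpha$, and Theorem 2 gives (7). □

## A.5 From learners to soft balls

We first treat priors supported on a small hard ball.

**Lemma 3.** *Let $\bar P$ be any law. If $\Lambda$ is supported on $\mathcal K=\{M\in\mathcal M:n\,\mathrm{KL}(P_M\|\bar P)\le1/8\}$, then $G(\Lambda)\le4LR_n+\alpha$.*

*Proof.* Let $\widehat\pi$ attain (1). For $M\in\mathcal K$, the event $\operatorname{Reg}_M(\widehat\pi)>4R_n$ has probability strictly below $1/4$ under $P_M^{\otimes n}$. By Pinsker's inequality, it has probability strictly below $1/2$ under $\bar P^{\otimes n}$. Any two models $M,M'\in\mathcal K$ therefore share a policy with regret at most $4R_n$ under both. Evaluating that policy at their midpoint gives
$$V\Big(\frac{M+M'}2\Big)\ge\frac{V(M)+V(M')}2-4R_n.$$

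Let $S_j$ be the average of $2^j$ independent draws from $\Lambda$. Since $\mathcal K$ is convex, $S_j\in\mathcal K$, and so $\mathbb EV(S_j)\le\mathbb EV(S_{j+1})+4R_n$. Hoeffding's maximal inequality for $N$ averages of $[0,1]$-valued variables gives
$$\mathbb EV(S_L)\le V(M_\Lambda)+\sqrt{2^{-L-1}\log N}\le V(M_\Lambda)+\alpha.$$
Sum over $j<L$. □

*Proof of (8).* Put $k=20L$ and take any $\rho<W_{kn}$. Choose $\bar M$ such that $\mathcal R(\mathcal Q_{kn}(\bar M,\nu))>\rho$ for every $\nu$. Write $u(M)=n\,\mathrm{KL}(P_M\|\bar P)$.

**One prior for all geometries.** Let $\mathcal G$ be the set of Borel priors on $\mathcal M$ with gap at least $\rho$. The gap is concave and weakly continuous, so $\mathcal G$ is convex and weakly compact. By (12), for each $\nu$ some member of $\mathcal G$ is supported on $\mathcal Q_{kn}(\bar M,\nu)$. Thus
$$\sup_\nu\min_{\Lambda\in\mathcal G}\mathbb E_\Lambda\mathbb E_\nu e^{kn\ell_f(P_M)}\le1/\alpha.$$
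The minimax theorem gives a single $\Lambda\in\mathcal G$ with $\mathbb E_\Lambda e^{kn\ell_f(P_M)}\le1/\alpha$ for every $f$.

Replace $M$ by its conditional mean given its optimal action, breaking ties in a fixed order. This preserves both $\mathbb EM$ and $\mathbb EV(M)$, and by Jensen's inequality it preserves the moment bounds. We may therefore assume that $\Lambda$ has at most $N$ atoms. Gibbs duality, followed by the supremum over $f$, gives
$$k\,u(M_{\Lambda'})\le\mathrm{KL}(\Lambda'\|\Lambda)+\log(1/\alpha)\qquad\text{for all }\Lambda'\ll\Lambda.\tag{17}$$

**Moving the prior into a hard ball.** Draw $M\sim\Lambda$ and set $X_0=M$. Given $X_j$, define
$$Y_j=\mathbb E[M\mid X_j],\quad B_j=\{u(Y_j)>1/8\},\quad p_j=\Pr(B_j),\quad U_j=\mathbb E[u(Y_j)\mathbf 1_{B_j}].$$
Note that $p_j\le8U_j$. Off $B_j$, set $X_{j+1}=(\text{stop},X_j)$. On $B_j$, draw a fresh dataset $D\sim P_{Y_j}^{\otimes n}$ and set $X_{j+1}=(\text{go},D)$.

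Then $Y_{j+1}=\mathbb E[Y_j\mid X_{j+1}]$. Off $B_j$ we have $Y_{j+1}=Y_j$, so $B_{j+1}\subseteq B_j$. Conditional on $B_j$, the expected loss in $V$ is the Bayes regret from $n$ samples under a prior on $\mathcal M$. By (12),
$$\mathbb EV(Y_j)-\mathbb EV(Y_{j+1})\le R_n.\tag{18}$$

Suppose $p_j\ge\alpha$. Let $\Lambda_{X_{j+1}}$ and $\Lambda_{B_j}$ denote the corresponding conditional laws of $M$. Conditioning on the event $B_j$ throughout, and using data processing and (13),
$$\begin{aligned}\mathbb E\big[\mathrm{KL}(\Lambda_{X_{j+1}}\|\Lambda)\mid B_j\big]&=I(M;D\mid B_j)+\mathrm{KL}(\Lambda_{B_j}\|\Lambda)\\&\le U_j/p_j+\log(1/p_j).\end{aligned}$$
Apply (17) to each posterior $\Lambda_{X_{j+1}}$, whose mean is $Y_{j+1}$. With (11), this gives
$$kU_{j+1}\le U_j+2p_j\log(1/\alpha)\le(1+8L)U_j.$$
Hence $U_{j+1}\le U_j/2$.

Applying (17) to the atoms of $\Lambda$ and averaging gives $U_0\le(\log N+L/2)/(20L)$, so $8U_0\le\log N$. If $p_L\ge\alpha$, then every earlier $p_j$ is at least $\alpha$, and
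$$p_L\le8U_L\le2^{-L}\log N\le\alpha^2.$$
This is a contradiction, so $p_L<\alpha$.

**Bounding the gap.** Lemma 3 applies to the law of $Y_L$ conditioned on the complement of $B_L$. Its optimal policy has regret at most one on $B_L$. The unconditioned law of $Y_L$ therefore has gap at most $4LR_n+2\alpha$. Summing (18) gives
$$\rho\le G(\Lambda)\le5LR_n+2\alpha.$$
Let $\rho\uparrow W_{kn}$. □

# B Proofs of the limits

## B.1 A nonconvex class

*Proof of Proposition 2.* Let $\mathcal Z=[2d]$. One model has uniform observations and values $(1,0)$. For each $d$-element subset of $\mathcal Z$, another model is uniform on that subset and has values $(0,1)$.

Compare the first model with a uniformly random model of the second kind. In both cases, $n$ observations are distinct with probability $1-O(n^2/d)$, and conditional on this they are uniform over tuples of distinct points. Hence $R_n\to1/2$ as $d\to\infty$.

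Now take any prior on the class, and let $p\le1/2$ be the probability of the less likely optimal action. Models of different kinds are at total variation distance $1/2$. By Pinsker's inequality, their divergences from any common law sum to at least $1/4$. Thus $I_1(\Lambda)\ge p/4$.

Revealing the optimal action costs at most $p\log(e/p)$ nats and leaves no regret. This signal is feasible when $p\ge e^{1-n/4}$. Otherwise, the empty signal has regret $p<e^{1-n/4}$. □

## B.2 A tower of secrets

*Proof of Proposition 3.* Let $m=J^{18}$ and choose a prime $q\in[J,2J]$. A *tower* $s$ consists of $s_0\in\mathbb F_q$ and vectors
$$s_j=(s_{j-1},b_{j,1},\dots,b_{j,m}),\qquad j=1,\dots,J,$$
where each $b_{j,x}$ is a vector over $\mathbb F_q$ of the same length as $s_{j-1}$. The tower labels a context $(j,x,y)\in[J]\times[m]\times\mathbb F_q$ by
$$g_s(j,x,y)=b_{j,x}+y\,s_{j-1}.$$

In the model indexed by $s$, an observation is a uniform context together with its label. Actions are towers, and the value of an action is the probability that it predicts the label. Let $\mathcal M$ be the convex hull of these models. Since $\log N=(m+1)^J\log q$, we have $J\le L=O(J\log J)$.

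**The soft value is large.** Let $\Lambda$ be uniform on towers and fix $y$. Given $s_{j-1}$, which determines all labels below level $j$, the $m$ labels at level $j$ are independent and uniform. So all $Jm$ labels with this $y$ are independent and uniform.

For any $\Lambda'$, superadditivity of KL relative to a product law and data processing show that the divergences of these labels from uniform sum to at most $\mathrm{KL}(\Lambda'\|\Lambda)$. Averaging over $y$ gives
$$Jm\,\mathrm{KL}(P_{\Lambda'}\|P_\Lambda)\le\mathrm{KL}(\Lambda'\|\Lambda).$$
Thus $\Lambda$ is $n'$-contracting for every $n'\le Jm$, and $Jm\ge n^{3/2}$. Its gap is at least $1-1/q$. Lemma 1 gives $W_{n'}\ge1-2/J\ge1/2$.

**The minimax regret is small.** Split the data into two halves. For every pair of observations in the first half with the same $(j,x)$ and different $y$, compute the slope of the line through their labels. Regard it as a candidate for $s_{j-1}$ and extend it by zeros to a tower. Include the zero tower as a default. From this list of at most $n^2$ towers, select the one that is most accurate on the second half. By Hoeffding's maximal inequality, this selection costs $O(\sqrt{\log n/n})=O(1/J)$ in expectation.

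It remains to show that the list contains a good tower. The true model draws a fresh tower $s$ from some law $\mu$ for each observation. Let $s^\star$ be an optimal action, and put
$$r_j=\Pr_{s\sim\mu,\ x\sim\mathrm{Unif}[m]}\big[(s_{j-1},b_{j,x})=(s^\star_{j-1},b^\star_{j,x})\big].$$
Distinct lines agree at no more than one $y$, so the accuracy of $s^\star$ at level $j$ is at most $r_j+1/q$. If every $r_j<1/J$, then every action has regret at most $2/J$.

Otherwise, let $i$ be the largest level with $r_i\ge1/J$. Any tower extending $s^\star_{i-1}$ makes the same predictions as $s^\star$ below level $i$. It loses at most $1/J$ at level $i$ and at most $2/J$ in total above it, so its regret is at most $3/J$.

Call an observation *useful* if it has level $i$ and the event defining $r_i$ occurs. This has probability at least $J^{-2}$. By a Chernoff bound, the first half contains at least $J^{10}/2$ useful observations except with probability $e^{-J^{10}/8}$.

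By the birthday bound, $h$ i.i.d. draws from any law on $m$ points are distinct with probability at most $e^{-h(h-1)/(2m)}$. Two useful observations therefore share their $x$, except with further probability $e^{-J^2/16}$. The $y$-coordinates are independent of usefulness and of $x$, so the first such pair has different $y$ with probability $1-1/q$. Its slope is then $s^\star_{i-1}$. The total failure probability is $O(1/J)$, which proves $R_n=O(1/J)$. □

# C Related literature

**Regret as a robust criterion.** Minimax regret has been studied under distribution shift (Agarwal & Zhang, 2022), under Wasserstein ambiguity (Fiechtner & Blanchet, 2025), and for learned rewards and critics (Wang et al., 2026; Anonymous, 2026). These works take the ambiguity set as given. Our use of a soft maximum with a reference distribution was prompted by the last of them, where it acts on comparators. The calibration of (4) is the method of mixtures, familiar from linear bandits (Abbasi-Yadkori et al., 2011).

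**General characterizations.** The closest results concern the decision-estimation coefficient. Its constrained form (Foster et al., 2023) is an interactive Hellinger analogue of $\omega$. For convex classes, Foster et al. (2022) obtain upper bounds carrying a factor $\log N$. Chen et al. (2024) replace $N$ by a fractional covering number and determine sample complexity up to a polynomial. Those results allow interaction, which ours do not. For passive data, Theorems 1 and 2 reduce the dependence on $N$ to $\log\log N$, at the cost of a logarithmic factor in regret.

**Sharp results for particular losses.** Moduli of continuity and convex programs determine the risk of estimating a single linear functional over a convex class (Donoho & Liu, 1991; Juditsky & Nemirovski, 2009). Entropy determines the risk when the loss matches the information geometry (Yang & Barron, 1999; Neykov, 2022). Polyhedral estimates are near-optimal under structural conditions on the signal set and the norm (Juditsky & Nemirovski, 2018). Our results allow an arbitrary finite action set, unrelated to the geometry of the observations.

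**Information-theoretic tools.** The inequality $F_n\le R_n$ is the classical mutual-information method (Polyanskiy & Wu, 2025). Applying the chain rule to the optimal action, and compressing that action, are ideas of Russo & Van Roy (2016; 2022). Selecting an uninformative time follows the pinning argument of Montanari (2008). Strong data-processing inequalities go back to Ahlswede & Gács (1976). Lemma 2 combines the information bottleneck (Witsenhausen & Wyner, 1975; Tishby et al., 1999) with the envelope argument of Anantharam et al. (2013). The doubling in Lemma 3 is in the spirit of Hyers & Ulam (1952), and the hypothesis of Corollary 1 is a scaled form of the less-noisy order of Körner & Marton (1977). The new step is to alternate observation with recompression of a posterior mean, which makes the required advice shrink geometrically.
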